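# Undersampling is Rate Optimal but Exponentially Wasteful in Nonparametric Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterji, Haque and Hashimoto showed that discarding excess majority data is minimax optimal up to constants, under label shift and under group-covariate shift with small overlap. We compute what the discarded data is worth. Under group-covariate shift, the minimax excess risk is that of a balanced sample whose size is an explicit weighted power mean, with weights set by the overlap $\tau$. The formula is asymptotically exact when the imbalance diverges or group membership varies regularly, and is always correct within a factor of three in sample size. For Lipschitz problems in dimension $d$, unlimited majority data is worth exactly a factor $(2/(1-\tau))^{d+1}$ in minority samples. So undersampling is rate optimal at every fixed $\tau<1$, which closes a gap in the earlier work, and yet its cost in samples is exponential in $d$. Under label shift we determine the high-dimensional minimax risk within a factor $\sqrt{\pi/2}$ at every imbalance. There, unlimited majority data is worth a factor between $1.59^d$ and $2.51^d$.

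## 1 Introduction

A training set often has many samples from one group and few from another, while the classifier is judged on both groups equally. *Undersampling* balances such a set by deleting majority samples. It is hard to beat on standard benchmarks [IAPL22].

Chatterji, Haque and Hashimoto [CHH22] gave a minimax explanation. For Lipschitz distributions on $[0,1]$, with $n_{\rm maj}$ majority and $n_{\min}$ minority samples, they showed that undersampling attains excess risk $O(n_{\min}^{-1/3})$. Under label shift they proved a matching lower bound. Under group-covariate shift with overlap $\tau$, their lower bound has order $(n_{\min}+\tau n_{\rm maj})^{-1/3}$.

These results leave room for improvement in two places. The group-covariate bounds do not match once $\tau\gg n_{\min}/n_{\rm maj}$. Also, constants matter here. In dimension $d$ the risk decays as $n_{\min}^{-1/(d+2)}$, so a factor $C$ in risk is a factor $C^{d+2}$ in data. This raises the question:

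<p align="center"><em>How many minority samples is the discarded majority data worth?</em></p>

**Our contributions.** Under group-covariate shift we answer this for every dimension $d$ and Hölder exponent $\beta\le1$. Put $s=\beta/(\beta+d)$ and define $n_{\rm eff}$ by

$$n_{\rm eff}^{-s}=\tau\Big(\frac{n_{\rm maj}+n_{\min}}2\Big)^{-s}+\frac{1-\tau}{2}\,n_{\rm maj}^{-s}+\frac{1-\tau}{2}\,n_{\min}^{-s}.\tag{1}$$

We prove that, asymptotically, no algorithm does better than the best algorithm given $n_{\rm eff}$ samples from each group. This bound is attained, with its leading constant, if the imbalance diverges or if group membership varies slowly at the scale of the bandwidth. In all cases $n_{\rm eff}/3$ is attained.

In the setting of [CHH22], unlimited majority data is therefore worth a factor of exactly $4/(1-\tau)^2$. At fixed $\tau<1$, their upper bound has the right order and their lower bound is loose.

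Under label shift we prove explicit upper and lower bounds that agree within a factor $\sqrt{\pi/2}+o(1)$ as $d\to\infty$. They show that undersampling can need exponentially more minority samples than an estimator that smooths the two classes differently. For estimating the difference of the class densities the bounds match. To leading order in $d$, that error depends on the *majority* sample size alone until the imbalance reaches $2^{(d+2)/2}$.

## 2 Related work

Our models are those of [CHH22], who suggest extending them to higher dimensions and Hölder smoothness. Minimax rates for related transfer problems appear in [KM21, MSB22, PMW22]. Xia and Klusowski [XK26] bound the risk of undersampling and oversampling by Rademacher complexities. These results hold up to constant or logarithmic factors, so they do not determine the quantity we study. The order of our group-covariate bound can be obtained by standard hypercube arguments. The main work here is to match the leading constant across different sample sizes and overlaps.

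Sharp minimax constants are classical in estimation [Pin80, Kor93]. In classification, sharp risk expansions are known for particular methods at fixed smooth distributions [HK05, Sam12]. We compare minimax constants without evaluating them, by rescaling a Gaussian limit problem. This follows the renormalization idea of Donoho and Low [DL92].

The dependence on dimension has been studied, up to constants, for densities [McD17] and for Lipschitz functions under log-concave measures [BK25]. Our label shift lower bound uses a Gaussian prior in the manner of Pinsker, coupled across the two classes. The randomized linear rule in our upper bound is borrowed from minimax-regret treatment choice [Man07, Sto12].

## 3 Setting

### 3.1 Problem setup

Features lie in $[0,1]^d$ with the Euclidean norm, and labels lie in $\{-1,1\}$. The learner receives $n_{\rm maj}$ independent samples from the majority group and $n_{\min}$ from the minority group, with their group identities. Let $\rho=n_{\rm maj}/n_{\min}\ge1$. The test distribution is the equal mixture of the groups. The excess risk is the expected test error minus the Bayes error.

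Algorithms may be randomized. We can then allow classifiers $\phi$ with values in $[-1,1]$, since thresholding $\phi$ at a uniform point of $[-1,1]$ gives a sign with mean $\phi$. We write

$$\ell(t,\phi)=(|t|-\phi t)/2 .$$

### 3.2 Types of distribution shift

**Label shift.** The majority group has label $1$ and feature density $p$. The minority group has label $-1$ and feature density $q$. Both densities are $1$-Lipschitz. The excess risk of $\phi$ is $\frac12\mathbb E\int\ell(p-q,\phi)\,dx$.

**Group-covariate shift.** The majority and minority groups have feature distributions $P_a$ and $P_b$, with arbitrary densities. Their overlap $1-\mathrm{TV}(P_a,P_b)$ is at least $\tau$, where $\tau\in[0,1)$. They share the regression function $f(x)=\mathbb E[y\mid x]$, which lies in

$$\mathcal H=\{g:[0,1]^d\to\mathbb R\ :\ |g(x)-g(x')|\le2|x-x'|^\beta\},\qquad 0<\beta\le1 .$$

The excess risk is $\mathbb E\int\ell(f,\phi)\,dw$, where $w=(P_a+P_b)/2$. For $d=\beta=1$, both models are exactly those of [CHH22].

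We also use a subclass. Fix any sequence $L_n\to\infty$ with $L_n=o(n^{1/(2\beta+d)})$. A problem is *regular* if the minority membership probability $\pi=dP_b/d(P_a+P_b)$ has an $L_{n_{\min}}$-Lipschitz version with values in $[0,1]$. The densities themselves need not be smooth or bounded.

## 4 Lower bounds on the minimax excess risk

**Minimax excess risk.** Let $\mathcal R_{\sf LS}$, $\mathcal R_{\sf GS}$ and $\mathcal R_{\sf GS}^{\rm reg}$ be the minimax excess risks over the label shift class, the group-covariate class and its regular subclass. Each is a function of $(n_{\rm maj},n_{\min})$. The best algorithm that sees only a uniformly undersampled dataset has risk $\mathcal R(n_{\min},n_{\min})$.

### 4.1 Label shift lower bounds

Let $c_d$ be the volume of the unit ball divided by $(2\pi)^d$. Put $\psi(n)=(c_d/n)^{1/(d+2)}$ and $\lambda=\rho^{1/(d+2)}$, and define

$$F(\lambda)=\max_{0\le\gamma\le1}\Big(1-\gamma^2+\frac{(1+\gamma)^2}{\lambda^2}\Big)^{1/2}=\begin{cases}2/\lambda,&1\le\lambda\le\sqrt2,\\[2pt] \lambda/\sqrt{\lambda^2-1},&\lambda\ge\sqrt2.\end{cases}\tag{2}$$

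Let $\mathcal D$ be the minimax value of $(\mathbb E\|\hat\Delta-(p-q)\|_2^2)^{1/2}$ over estimators $\hat\Delta$. Throughout, $\varepsilon_d=C\sqrt{(\log d)/d}$ for a large absolute constant $C$.

**Theorem 4.1.** *For every $d\ge2$ there is $n_0(d)$ such that, for all $n_{\rm maj}\ge n_{\min}\ge n_0(d)$,*

$$\mathcal R_{\sf LS}\ge(1-\varepsilon_d)\sqrt{\frac2\pi}\;\frac{F(\lambda)\,\psi(n_{\min})}4,\qquad \mathcal D\ge(1-\varepsilon_d)\,F(\lambda)\,\psi(n_{\min}).$$

The proof is in Appendix B.1. We perturb $p$ by a random field that is too fine for the majority sample to resolve. The density $q$ spends a share $\gamma^2$ of its squared gradient on the opposite of that field. It spends the rest on a coarser field that the minority sample cannot resolve.

### 4.2 Group-covariate shift lower bounds

Put $r=\beta/(2\beta+d)$, so that $s=r/(1-r)$. Let $\kappa=\kappa(d,\beta)\in(0,\infty)$ be the constant defined in Appendix A.2. It does not depend on $\tau$ or $\rho$. In this model, $o(1)$ refers to $n_{\min}\to\infty$ with $d,\beta,\tau$ fixed and $n_{\rm maj}\ge n_{\min}$ arbitrary.

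**Theorem 4.2.** *With $n_{\rm eff}$ as in (1),*

$$\mathcal R_{\sf GS}\ \ge\ \mathcal R^{\rm reg}_{\sf GS}\ \ge\ (1-o(1))\,\kappa\,(2n_{\rm eff})^{-r}.$$

The proof is in Appendix C.1. The hard instance has a shared region, a majority-only region and a minority-only region. Each is tiled with copies of one nearly least favorable problem, scaled to the amount of data that the region receives. Optimizing the three volumes gives (1).

## 5 Upper bounds on the excess risk for estimators that keep the majority data

### 5.1 Label shift upper bounds

**Two-cutoff estimator.** Put $\Omega=d^{-1/d}/\psi(n_{\min})$. Estimate $q$ by its empirical cosine series up to frequency $\Omega$, and $p$ by its empirical cosine series up to frequency $\lambda\Omega$. Let $\hat\Delta=\hat p-\hat q$ and $b=(1+\varepsilon_d)F(\lambda)\psi(n_{\min})$. Output $\hat\Delta/b$, clipped to $[-1,1]$.

**Theorem 5.1.** *For $d\ge2$ and $n_{\rm maj}\ge n_{\min}\ge n_0(d)$, the two-cutoff estimator achieves*

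$$\mathcal R_{\sf LS}\le(1+\varepsilon_d)\,\frac{F(\lambda)\,\psi(n_{\min})}4,\qquad \mathcal D\le(1+\varepsilon_d)\,F(\lambda)\,\psi(n_{\min}).$$

The proof is in Appendix B.2. The estimator uses the extra majority samples to reduce bias. With a common cutoff, the same calculation gives $2$ in place of $F(\lambda)$.

### 5.2 Group-covariate shift upper bounds

**Blockwise estimator.** Divide the cube into boxes whose side is a large multiple of $n_{\min}^{-1/(2\beta+d)}$. Boxes with unusually few or many samples are handled by local majority votes. In each other box, apply a nearly minimax Gaussian rule to the label sums over small cells, weighting each cell by its estimated test mass. Appendix C.2 gives the details and proves the following.

**Theorem 5.2.** *With the same constant $\kappa$ as in Theorem 4.2:*

*(a) $\mathcal R^{\rm reg}_{\sf GS}\le(1+o(1))\,\kappa\,(2n_{\rm eff})^{-r}$.*

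*(b) The same bound holds for $\mathcal R_{\sf GS}$ if $\rho=1$ or $\rho\to\infty$.*

*(c) In all cases, $\mathcal R_{\sf GS}\le(1+o(1))\,\kappa\,(2n_{\rm eff}/3)^{-r}$.*

## 6 Majority sample dependence

The price of undersampling is the factor by which it must enlarge the minority sample to catch up with the best algorithm:

$$\mathsf{Price}=\frac1{n_{\min}}\min\{k\ge n_{\min}:\mathcal R(k,k)\le\mathcal R(n_{\rm maj},n_{\min})\}.$$

Applying the theorems at $(k,k)$ and at $(n_{\rm maj},n_{\min})$, and solving for $k$, gives the following.

**Corollary 6.1.** *(i) Under group-covariate shift, $\mathsf{Price}\sim n_{\rm eff}/n_{\min}$ on the regular class. On the full class it lies between $1/3-o(1)$ and $1+o(1)$ times this value. If $\rho\to\infty$, then on both classes*

$$\mathsf{Price}\to\Big(\frac2{1-\tau}\Big)^{1+d/\beta}.$$

*(ii) Under label shift, for large $d$ and $n_{\min}\ge n_0(d)$,*

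$$\sqrt{2/\pi}-O(\varepsilon_d)\le\tfrac12F(\lambda)\,\mathsf{Price}^{1/(d+2)}\le\sqrt{\pi/2}+O(\varepsilon_d).$$

*In particular, for each large $d$ and all sufficiently large $\rho$, we have $1.59^d\le\mathsf{Price}\le2.51^d$.*

| $d$ | $\tau$ | $\rho=5$ | $\rho=100$ | $\rho\to\infty$ |
|---|---|---|---|---|
| 1 | 0 | 1.91 | 3.31 | 4 |
| 1 | 1/2 | 2.36 | 8.38 | 16 |
| 10 | 0 | 2.17 | 7.87 | $2^{11}$ |
| 10 | 1/2 | 2.55 | 19.2 | $4^{11}$ |

**Table 1.** The ratio $n_{\rm eff}/n_{\min}$ for $\beta=1$.

For $d=\beta=1$, this ratio has order $\min\{\rho,(1-\tau)^{-2}\}$. The lower bound of [CHH22] allowed a ratio of order $1+\rho\tau$. In fact the ratio is of order $\rho$ only when $1-\tau=O(\rho^{-1/2})$.

At $\tau=0$, the value $n_{\rm eff}$ tends to $\sqrt{n_{\rm maj}n_{\min}}$ as $d\to\infty$. In that limit, doubling the majority sample helps as much as doubling the minority sample.

Under label shift, $F(\lambda)\psi(n_{\min})=2\psi(n_{\rm maj})$ whenever $\rho\le2^{(d+2)/2}$. In this range, up to a factor $1+O(\varepsilon_d)$, one can estimate $p-q$ as accurately as if both classes had $n_{\rm maj}$ samples.

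## 7 Discussion

Our bounds extend the rate optimality of undersampling to every fixed overlap below one. They also show that rate optimality can hide a large cost in minority data. Much of the gain comes from removing the part of the balanced test error that is due to the majority group. We make no claim about worst-group error.

Two gaps remain. At bounded imbalance, we do not know whether the factor $3$ in Theorem 5.2(c) can be removed without regularity. Under label shift, the classification bounds differ by $\sqrt{\pi/2}$, so the base of the exponential is not determined. We also have no closed form for $\kappa$, although it cancels from the price. All the results concern sample sizes that are large in terms of $d$.

## A Technical tools

### A.1 Standard facts

The loss $\ell(t,\phi)$ lies in $[0,|t|]$ and is affine in $\phi$. It is $1$-Lipschitz and positively homogeneous in $t$. Also $\ell(t,\operatorname{sgn}u)\le|t-u|$. We use the following classical results.

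**(F1)** A function satisfying the inequality that defines $\mathcal H$ on a subset of the cube extends to a member of $\mathcal H$ (McShane). Clipping preserves $\mathcal H$.

**(F2)** Consider a dominated experiment with a compact action space and a loss that is continuous in the action. Its minimax risk equals the supremum of the Bayes risks of finitely supported priors [LeC86, Chapter 2].

**(F3)** Let $S_N$ be a sum of $N$ i.i.d. signs with mean $\mu$, and let $U$ be independent and uniform on $[-1,1]$. The total variation distance between $S_N+U$ and $\mathcal N(N\mu,N(1-\mu^2))$ tends to zero, uniformly over $|\mu|\le1/2$. This is the local de Moivre–Laplace theorem combined with Scheffé's lemma.

**(F4)** If one centered Gaussian process has smaller increment variances than another, it has a smaller expected supremum (Sudakov–Fernique). If its variances are at most $v$, its supremum exceeds its expected supremum by $u$ with probability at most $e^{-u^2/2v}$ (Borell–TIS). See [AT07, Chapter 2].

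**(F5)** If $Z\sim\mathcal N(0,I_K)$ and $S$ is any random variable, the Gaussian maximum entropy bound gives

$$I(Z;S)\ge-\frac K2\log\frac{\mathbb E|Z-\mathbb E[Z\mid S]|^2}K\ge\frac12\,\mathbb E\big|\mathbb E[Z\mid S]\big|^2 .$$

### A.2 A Gaussian problem and its properties

Let $u$ and $\nu$ be finitely supported measures on the cube, called the weights and the design. We observe independent variables $Y_x\sim\mathcal N(\nu_xg(x),\nu_x)$. Define

$$\Gamma(u,\nu)=\inf_\phi\sup_{g\in\mathcal H}\mathbb E\sum_xu_x\,\ell(g(x),\phi(x)),\qquad G(t)=\sup_P\Gamma(P,tP),\qquad\kappa=\limsup_{t\to\infty}t^rG(t).$$

Here $P$ ranges over finitely supported probability measures. Let $c_*=2d^{\beta/2}$, so that members of $\mathcal H$ oscillate by at most $c_*h^\beta$ on a cube of side $h$.

**Lemma A.1.** *$\Gamma$ is positively homogeneous and subadditive in $u$, and nonincreasing in $\nu$. Moreover $0<\kappa<\infty$, and for each $\epsilon>0$ there is $C_\epsilon$ such that*

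$$G(t)\le(\kappa+\epsilon)t^{-r}+C_\epsilon t^{-1/2}\quad\text{for all }t>0.\tag{3}$$

*Proof.* Homogeneity is clear. Rules $\phi,\phi'$ for weights $u,u'$ combine into $(u\phi+u'\phi')/(u+u')$, which proves subadditivity. A smaller design can be simulated by rescaling $Y$ and adding noise.

Cut the cube into $k^d$ congruent cubes $B$, and predict the sign of $\sum_{x\in B}Y_x$ on $B$. The risk is at most

$$c_*k^{-\beta}+\sum_B\sqrt{P(B)/t}\le c_*k^{-\beta}+\sqrt{k^d/t}.$$

Taking $k=\lceil t^{r/\beta}\rceil$ gives $\kappa<\infty$. Taking $k=1$ gives (3) for bounded $t$, and the definition of $\kappa$ gives it for large $t$.

Finally, let $P$ be uniform on the centers of these cubes and let $t=k^{2\beta+d}$. Give $g$ independent uniform values $\pm k^{-\beta}$ at the centers. The Bayes risk is $\Phi(-1)t^{-r}$, where $\Phi$ is the normal distribution function. So $\kappa>0$. ∎

To place hard instances close together, we need them to have small amplitude. Define $G_\delta$ like $G$, with the added restriction $\|g\|_\infty\le\delta$.

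**Lemma A.2.** *For every $\delta>0$, $\limsup_{t\to\infty}t^rG_\delta(t)=\kappa$.*

*Proof.* Call the left side $\kappa_\delta$. Clearly $\kappa_\delta\le\kappa$. For the converse, fix $\epsilon\in(0,1)$ and a partition into finitely many cubes on which members of $\mathcal H$ oscillate by at most $\delta/4$.

Given $P$, use auxiliary Gaussian noise to split $Y$ into independent observations with designs $\epsilon tP$ and $(1-\epsilon)tP$. The first gives an estimate $\hat g_B$ of the $P$-average of $g$ on each cube $B$ of positive mass. Its error is $e_B\sim\mathcal N(0,1/(\epsilon tP(B)))$.

Call $B$ heavy if $P(B)\ge t^{-1/2}$. Let $U$ be the union of the heavy cubes with $|\hat g_B|\le\delta/2$. Outside $U$, predict $\operatorname{sgn}\hat g_B$. On $U$, apply to the second observation a nearly minimax rule for the weights $P|_U$ and the class with $\|g\|_\infty\le\delta$.

The loss on $B$ never exceeds $\delta+|e_B|$. So the cubes that are not heavy contribute $O(t^{-1/2})$. The event that some heavy cube has $|e_B|>\delta/4$ has probability $O(e^{-\epsilon\delta^2\sqrt t/32})$. By Cauchy–Schwarz it also contributes $O(t^{-1/2})$.

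Outside that event, the prediction is correct on heavy cubes not in $U$, and $|g|\le\delta$ on $U$. If $U$ is nonempty then $tP(U)\ge\sqrt t$. Hence the conditional risk on $U$ is at most

$$P(U)\,G_\delta\big((1-\epsilon)tP(U)\big)+o(t^{-r})\le(\kappa_\delta+o(1))\,((1-\epsilon)t)^{-r}.$$

All bounds are uniform in $P$, and $r<1/2$. Therefore $\kappa\le(1-\epsilon)^{-r}\kappa_\delta$. Let $\epsilon\to0$. ∎

## B Proofs in the label shift setting

From here on we write $m=n_{\rm maj}$ and $n=n_{\min}$. In this appendix $C$ denotes absolute constants and $\Delta=p-q$. For a random function $W$, put $|||W|||=(\mathbb E\int W^2)^{1/2}$.

### B.1 Proof of Theorem 4.1

We first show that an isotropic Gaussian field in high dimension is close to a Lipschitz function.

**Lemma B.1.** *Let $U$ be a centered, stationary, $\mathbb Z^d$-periodic Gaussian trigonometric polynomial. Suppose that $\int U=0$, $\mathbb EU(x)^2\le\sigma^2$ and $\mathbb E(U(x)-U(y))^2\le|x-y|^2/d$. Then there is a $1$-Lipschitz function $\tilde U$, determined by $U$, with*

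$$\int\tilde U=0,\qquad\|\tilde U\|_\infty\le2d\sigma,\qquad|||\tilde U-U|||\le C\sigma\sqrt{(\log d)/d}.$$

*Proof.* Put $\eta=\sqrt{12(\log d)/d}$. If $\eta>1$, take $\tilde U=0$. Otherwise let

$$U^+(x)=\sup_{y\in\mathbb R^d}\{U(y)-(1+\eta)|x-y|\}.$$

This function is $(1+\eta)$-Lipschitz, and $U^+-U$ is nonnegative and stationary.

Let $S(t)=\sup_{|y|\le t}(U(y)-U(0))$. Comparison with the process $\langle Z,y\rangle/\sqrt d$, where $Z\sim\mathcal N(0,I_d)$, gives $\mathbb ES(t)\le t$ by (F4). The variances in this supremum are at most $v=\min\{t^2/d,4\sigma^2\}$. Since $t^2/v\ge d/2+t^2/(8\sigma^2)$, integrating the tail bound in (F4) gives

$$\mathbb E\big(S(t)-(1+\eta)t\big)_+^2\le2v\,e^{-\eta^2t^2/2v}\le8\sigma^2d^{-3}e^{-\eta^2t^2/16\sigma^2}.$$

Take $t_j=j\eta\sigma$. Considering each shell $t_{j-1}\le|y|\le t_j$ shows that

$$U^+(0)-U(0)\le2\eta\sigma+\sup_{j\ge1}\big(S(t_j)-(1+\eta)t_j\big)_+.$$

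Summing over $j$, the last term has second moment at most $C\sigma^2d^{-3}\eta^{-2}\le C\sigma^2\eta^2$. So $|||U^+-U|||\le C\eta\sigma$.

Now divide $U^+$ by $1+\eta$, clip it to $[-d\sigma,d\sigma]$, and subtract its integral. The first step adds at most $\eta\sigma$ to the error. The second adds at most $|||(|U|-d\sigma)_+|||\le C\sigma/d$. The third is an orthogonal projection that fixes $U$, so it adds nothing. ∎

*Proof of Theorem 4.1.* **The prior.** For $\omega>0$, let $\Xi$ be the set of nonzero $\xi\in2\pi\mathbb Z^d$ with $|\xi|\le\omega$. Its size satisfies $K\sim c_d\omega^d$ as $\omega\to\infty$. Let $e_1,\dots,e_K$ be the corresponding orthonormal sines and cosines, and set

$$H=K^{-1/2}\sum_jZ_je_j,\qquad Z\sim\mathcal N(0,I_K).$$

This field is stationary with unit variance. Since $\Xi$ is invariant under signed permutations of the coordinates,

$$\mathbb E(H(x)-H(y))^2\le K^{-1}\sum_{\xi\in\Xi}\langle\xi,x-y\rangle^2\le\omega^2|x-y|^2/d.$$

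In this proof put $\Omega=d^{1/(d+2)}/\psi(n)$, so that $n/\Omega^2=c_d\Omega^d/d$. Let $H_1,H_2$ be independent fields of this kind with cutoffs $\Omega,\lambda\Omega$ and dimensions $K_1,K_2$. For large $n$, we have $K_1\ge c_d\Omega^d/2$ and $K_2\ge c_d(\lambda\Omega)^d/2$. With $\gamma$ the maximizer in (2), define

$$U=\frac{H_2}{\lambda\Omega},\qquad V=-\frac{\gamma H_2}{\lambda\Omega}-\frac{\sqrt{1-\gamma^2}\,H_1}{\Omega}.$$

Lemma B.1 applies to $U$ with $\sigma=1/(\lambda\Omega)$ and to $V$ with $\sigma=1/\Omega$. Once $\Omega\ge2d$, the functions $p=1+\tilde U$ and $q=1+\tilde V$ are $1$-Lipschitz densities. The field $W=U-V$ satisfies

$$W(x)\sim\mathcal N\big(0,F(\lambda)^2/\Omega^2\big),\qquad|||\Delta-W|||\le\frac C\Omega\sqrt{\frac{\log d}d}.\tag{4}$$

**The information in the sample.** Let $\mathcal S$ be the training set. Mutual information is at most the expected KL divergence to any fixed law. We use the uniform law, for which $\mathrm{KL}(p\|1)\le\|p-1\|_2^2$. As $m=\lambda^{d+2}n$,

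$$I(H_2;\mathcal S)\le m|||\tilde U|||^2+n|||\tilde V|||^2\le C(\lambda^d+1)n/\Omega^2\le CK_2/d.$$

Given $H_2$, the majority sample is independent of $H_1$ and the minority sample. Hence

$$I(H_1;\mathcal S)\le I(H_1;\mathcal S\mid H_2)\le n|||\tilde V|||^2\le CK_1/d.$$

By (F5), $|||\mathbb E[H_i\mid\mathcal S]|||^2\le C/d$ for $i=1,2$. Together with (4), this shows that the posterior mean $\bar\Delta=\mathbb E[\Delta\mid\mathcal S]$ satisfies $|||\bar\Delta|||\le C\Omega^{-1}\sqrt{(\log d)/d}$.

**The Bayes risks.** The Bayes estimation error is $|||\Delta-\bar\Delta|||$. The Bayes excess risk is $\frac14\mathbb E\int(|\Delta|-|\bar\Delta|)$. By (4), these equal $F(\lambda)/\Omega$ and $\frac14\sqrt{2/\pi}\,F(\lambda)/\Omega$, up to errors of at most $C\Omega^{-1}\sqrt{(\log d)/d}$. The theorem follows because $F\ge1$ and $1/\Omega\ge(1-(\log d)/d)\psi(n)$. ∎

### B.2 Proof of Theorem 5.1

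Use the orthonormal cosine basis of the cube, indexed by $k\in\{0,1,\dots\}^d$, with frequencies $\omega_k=\pi|k|$. Integration by parts and Bessel's inequality give

$$\sum_k\omega_k^2p_k^2\le\int|\nabla p|^2\le1,$$

and likewise for $q$. Put $\gamma^2=\sum_{\omega_k>\lambda\Omega}\omega_k^2q_k^2$. The squared bias of $\hat\Delta$ is

$$\sum_{\Omega<\omega_k\le\lambda\Omega}q_k^2+\sum_{\omega_k>\lambda\Omega}(p_k-q_k)^2\le\frac{1-\gamma^2}{\Omega^2}+\frac{(1+\gamma)^2}{\lambda^2\Omega^2}\le d^{2/d}F(\lambda)^2\psi(n)^2 .$$

For large $\omega$, at most $2c_d\omega^d$ indices have $\omega_k\le\omega$. Both densities are bounded by $1+\sqrt d$. So for large $n$ the integrated variance is at most

$$2c_d(1+\sqrt d)\Big(\frac{(\lambda\Omega)^d}m+\frac{\Omega^d}n\Big)\le\frac{4(1+\sqrt d)}d\,\psi(n)^2.$$

Thus $|||\hat\Delta-\Delta|||\le b$, which is the bound on $\mathcal D$.

For classification we use the inequality

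$$\ell\big(t,\operatorname{clip}(u/b)\big)\le\frac{b^2+(t-u)^2}{4b}.$$

To check it, assume by symmetry that $t\ge0$. If $u\ge b$, the loss is zero. Otherwise it is at most $t(b-u)/2b\le(b+t-u)^2/8b$, which implies the claim. Integrating, the excess risk is at most $\frac12\cdot\frac{2b^2}{4b}=b/4$. ∎

## C Proofs in the group-covariate shift setting

By passing to subsequences, we may assume that $\rho$ converges in $[1,\infty]$. Since $n\le n_{\rm eff}\le(2/(1-\tau))^{1/s}n$, errors of size $o(n^{-r})$ are negligible.

The overlap is at least $\tau$ exactly when there are distributions $P_0,P_1,P_2$ with

$$P_a=\tau P_0+(1-\tau)P_1,\qquad P_b=\tau P_0+(1-\tau)P_2.$$

Put $(\mu_0,\mu_1,\mu_2)=(\tau,\frac{1-\tau}2,\frac{1-\tau}2)$ and $(z_0,z_1,z_2)=(\frac{m+n}2,m,n)$. We omit the index $0$ if $\tau=0$. The test marginal $w$ and the expected count measure $\nu=mP_a+nP_b$ satisfy

$$w=\sum_i\mu_iP_i,\qquad\nu=\sum_i2z_i\mu_iP_i,\qquad(2n_{\rm eff})^{-r}=\Big(\sum_i\mu_i(2z_i)^{-s}\Big)^{1-r}.\tag{5}$$

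### C.1 Proof of Theorem 4.2

**One tile.** Fix $\epsilon,\delta>0$. By Lemma A.2 and (F2), we can choose $t_0>0$, a finitely supported $P$, and a finitely supported prior $\Pi$ on $\{g\in\mathcal H:\|g\|_\infty\le\delta^\beta\}$ with the following property. The Gaussian problem with weights $P$ and design $t_0P$ has Bayes risk at least $(\kappa-\epsilon)t_0^{-r}$.

**The tiling.** Fix $v_i>0$ with $\sum_i v_i<1$. Choose slabs of volumes $v_i$ in the cube, at positive distances from each other. Define $h_i$ by

$$h_i^{2\beta+d}=\frac{t_0v_i}{(1+\delta)^d\,2z_i\mu_i}.$$

Pack slab $i$ with $k_i\sim v_i/((1+\delta)h_i)^d$ cubes of side $(1+\delta)h_i$. In each, call the concentric cube of side $h_i$ a tile. Let $P_i$ be the uniform mixture of rescaled copies of $P$ on these tiles.

For each tile, draw $g\sim\Pi$ independently, and set $f=h_i^\beta g$ on its atoms in rescaled coordinates. Distinct tiles of sides $h_i,h_j$ are at distance at least $\delta(h_i+h_j)/2$. The values of $f$ on them differ by at most

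$$(\delta h_i)^\beta+(\delta h_j)^\beta\le2\big(\delta(h_i+h_j)/2\big)^\beta.$$

By (F1), for large $n$ the function $f$ extends to a member of $\mathcal H$ bounded by $1$. The membership probability $\pi$ is constant on each slab. So it has a Lipschitz extension whose constant does not depend on $n$, and the problem is eventually regular.

These marginals are atomic. To give them densities, spread each atom over a ball of radius $\eta$. This changes each label mean, and the loss, by at most $2\eta^\beta$. For fixed $m,n$, the Bayes risk therefore converges to that of the atomic problem as $\eta\to0$. It suffices to treat the atomic problem.

**The Bayes risk.** Given the features, the tiles form independent Bayes problems. Consider a tile in slab $i$ and put $\alpha=h_i^\beta$. Let $N_x$ be the sample count at its atom $x$. By the choice of $h_i$ and Chebyshev's inequality, $\alpha^2N_x\to t_0P_x$ in probability.

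Take any deterministic counts with this limit. Relative to fair coin labels, the likelihood ratio $\Lambda_g$ satisfies

$$\log\Lambda_g=\sum_j\log\big(1+\alpha g(x_j)y_j\big)=\sum_x\Big(g(x)\,\alpha\!\!\sum_{j:x_j=x}\!\!y_j-\tfrac12g(x)^2\alpha^2N_x\Big)+o(1).$$

By the central limit theorem, under fair coin labels the finite vector $(\Lambda_g)_g$ converges in law. Its limit is the vector of likelihood ratios of the Gaussian problem with design $t_0P$, under $g=0$. The Bayes risk on the tile, divided by $\alpha$, is the fair coin expectation of

$$\sum_xP_x\min_{\phi=\pm1}\sum_g\Pi(g)\,\Lambda_g\,\ell(g(x),\phi).$$

This is a nonnegative continuous function of $(\Lambda_g)_g$. By Fatou's lemma, its expectation has limit inferior at least $(\kappa-\epsilon)t_0^{-r}$. A second use of Fatou's lemma averages over the counts.

All tiles in a slab have the same expected Bayes risk. Summing over the tiles gives

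$$\mathcal R^{\rm reg}_{\sf GS}\ge(\kappa-\epsilon-o(1))\,t_0^{-r}\sum_i\mu_ih_i^\beta=\frac{\kappa-\epsilon-o(1)}{(1+\delta)^{dr}}\sum_iv_i^r\big(\mu_i(2z_i)^{-s}\big)^{1-r}.$$

Multiply by $n^r$, take the limit inferior, and then let $\epsilon,\delta\to0$. For $x_i\ge0$, the supremum of $\sum_i v_i^rx_i^{1-r}$ over the allowed volumes is $(\sum_i x_i)^{1-r}$. With (5), this proves the theorem. ∎

### C.2 Proof of Theorem 5.2

We first transfer Gaussian rules to binary labels within one box. If a box is cut into congruent cells, we identify the cells with their centers after rescaling the box to the unit cube.

**Lemma C.1.** *For every $\eta>0$ and $T\ge1$ there are $J$, $M'$ and $h_0$ with the following property. Let $B$ be a box of side $h\le h_0$, cut into $J^d$ cells, and put $\alpha=h^\beta$. Fix the sample features, with counts $N_C$ in the cells and total count $N_B$, and suppose that $1\le\alpha^2N_B\le T$.*

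*For any weights $u$ on the cells there is a rule $\phi$ such that, for every regression function $f\in\mathcal H$, the risks $R_C=\sup_{x\in C}\mathbb E\,\ell(f(x),\phi(x))$ satisfy*

$$\sum_Cu_CR_C\le\alpha\,\Gamma(u,\alpha^2N)+\eta\,\alpha\,u(B),\qquad\max_CR_C\le M'\alpha.$$

*Proof.* In rescaled coordinates, $g=f/\alpha$ lies in $\mathcal H$. We measure loss in units of $\alpha$. Let $\bar y$ be the average label in $B$. By Hoeffding's inequality, for every $x$ and either choice of sign,

$$\mathbb P\big(\pm(\bar y/\alpha-g(x))\ge t\big)\le e^{-(t-c_*)^2/2}\qquad(t\ge c_*).$$

Choose $M>c_*$ so that $2te^{-(t-c_*)^2/2}\le\eta/4$ for all $t\ge M$. If $|\bar y|>M\alpha$, predict $\operatorname{sgn}\bar y$. Otherwise use the rule $\phi_0$ defined below.

An error at $x$ in the first branch requires a deviation of at least $|g(x)|+M$. So this branch costs at most $\eta/4$. If $|g|\ge2M$ throughout $B$, reaching the second branch requires a deviation of at least $|g(x)|-M$. Then that branch also costs at most $\eta/4$. It remains to bound the risk of $\phi_0$ when $\|g\|_\infty\le3M$.

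If $N_C\ge1/\alpha$, set $\tilde Y_C=\alpha(\sum_{x_j\in C}y_j+U_C)$, with independent $U_C$ uniform on $[-1,1]$. Otherwise draw $\tilde Y_C\sim\mathcal N(0,\alpha^2N_C)$ independently. We compare $\tilde Y$ with the Gaussian observation with design $\alpha^2N$. Take $h_0$ small enough that $|f|\le3M\alpha\le1/2$.

- Replacing each $f(x_j)$ by the value at its cell center changes the law of the labels by KL divergence at most $2Tc_*^2J^{-2\beta}$.
- After this replacement, a cell with $N_C\ge1/\alpha$ is within $o(1)$ in total variation of its Gaussian counterpart as $h\to0$. This follows from (F3) and $|f|\le3M\alpha$.
- Each remaining cell is within KL divergence $9M^2\alpha/2$ of its counterpart.

These bounds are uniform in $g$ and in the features. Choose $J$, and then $h_0$, so that $c_*J^{-\beta}\le\eta/4$ and the joint total variation distance is at most $\eta/(12M)$.

Let $\phi_0$ be a Gaussian rule with maximum risk at most $\Gamma(u,\alpha^2N)+\eta u(B)/4$. Apply it to $\tilde Y$ and extend it as a constant on each cell. The change of law costs at most $\eta/4$ at each point, and so does moving away from the cell center. Adding the four errors proves the first bound. The second holds with $M'=3M+\eta$. ∎

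*Proof of Theorem 5.2.* Suppose first that $\rho\le\rho_0<\infty$. Fix $\epsilon>0$, and let $A,\eta,J_0,T$ be constants chosen below. Partition the cube into boxes of side $h\sim(A/n)^{1/(2\beta+d)}$. Then

$$\alpha=h^\beta\sim A^rn^{-r},\qquad\zeta:=\sqrt{h^{-d}/n}\sim A^{r-1/2}n^{-r}.$$

Call a box sparse if $\alpha^2N_B<1$, dense if $\alpha^2N_B>T$, and typical otherwise.

**Sparse and dense boxes.** Given the features, a majority vote in a cube $Q$ of side $h'$ has expected loss at most $c_*h'^\beta+(N_Q\vee1)^{-1/2}$ at every point of $Q$. The count $N_Q$ is a sum of independent Bernoulli variables, and $\nu\ge2nw$. Hence

$$\mathbb E\frac1{N_Q\vee1}\le2\int_0^1\mathbb E\,t^{N_Q}\,dt\le\frac2{\nu(Q)}\le\frac1{n\,w(Q)}.$$

By Cauchy–Schwarz, any feature-dependent collection of at most $k$ members of a fixed partition satisfies

$$\mathbb E\sum_Qw(Q)(N_Q\vee1)^{-1/2}\le\sqrt{k/n}.\tag{6}$$

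In each sparse box, take a majority vote. There $\alpha\le(N_B\vee1)^{-1/2}$, so by (6) the sparse boxes cost at most $(c_*+1)\zeta$.

Cut each dense box into $J_0^d$ cubes and vote in each. There are at most $(1+\rho_0)n\alpha^2/T$ dense boxes. By (6) they cost at most

$$\alpha\Big(c_*J_0^{-\beta}+\sqrt{(1+\rho_0)J_0^d/T}\Big).$$

**Typical boxes.** Cut every box into the $J^d$ cells of Lemma C.1. Let $\hat w$ be the average of the two groups' empirical distributions on the cells. In each typical box, use the lemma with weights $\hat w$.

Both $\hat w_C$ and $w_CN_C/\nu_C$ have mean $w_C$ and variance at most $w_C/2n$. We ignore cells with $w_C=0$. There are $o(n)$ cells, so

$$\mathbb E\sum_C\Big(|\hat w_C-w_C|+w_C|N_C/\nu_C-1|\Big)=o(1).\tag{7}$$

For a measure $u$ on the cells, put $\Sigma(u)=\alpha\sum_{B\text{ typical}}\Gamma(u|_B,\alpha^2N|_B)$. By Lemma C.1 and (7), the typical boxes cost at most $\mathbb E\Sigma(\hat w)+\eta\alpha+o(\alpha)$. By Lemma A.1, $\Sigma$ is subadditive.

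Suppose that $u$ has mass at most $1$, and that numbers $z_B\ge n$ satisfy $2z_Bu_C\le N_C$ for all $C\subset B$. Lemma A.1 gives

$$\Gamma(u|_B,\alpha^2N|_B)\le u(B)\,G\big(2\alpha^2z_Bu(B)\big).$$

Insert (3), and note that $\alpha^{1-2r}=(h^d)^r$ and $\sum_Bh^d=1$. Hölder's inequality then yields

$$\Sigma(u)\le(\kappa+\epsilon)\Big(\sum_Bu(B)(2z_B)^{-s}\Big)^{1-r}+C_\epsilon\zeta.\tag{8}$$

Put $\theta_C=\min\{1,\hat w_C/w_C,N_C/\nu_C\}$, and write $\hat w=\theta w+e$. The measure $e$ is nonnegative, and by (7) its expected mass is $o(1)$. Also $2ne\le2n\hat w\le N$. So (8) with $z_B=n$ and Jensen's inequality give

$$\mathbb E\Sigma(e)\le o(n^{-r})+C_\epsilon\zeta.$$

We bound $\Sigma(\theta w)$ in two ways, each using $\theta\nu\le N$.

*Arbitrary marginals.* By (5), we may apply (8) to $u=\theta\mu_iP_i$ with $z_B=z_i$. Summing over $i$ and using concavity,

$$\Sigma(\theta w)-3C_\epsilon\zeta\le(\kappa+\epsilon)\sum_i\big(\mu_i(2z_i)^{-s}\big)^{1-r}\le(\kappa+\epsilon)\,3^r(2n_{\rm eff})^{-r}.\tag{9}$$

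*Regular problems, or $\rho=1$.* Here $d\nu=2z\,dw$, where $z(x)=m(1-\pi(x))+n\pi(x)$. Put $z_B=\inf_Bz$. Then $z\le(1+o(1))z_B$ on $B$, because either $L_nh\to0$ or $z$ is constant. By (5), $z(x)$ is a convex combination of the $z_i$ with coefficients $\mu_i\,dP_i/dw$. Convexity of $t\mapsto t^{-s}$ gives $\int z^{-s}dw\le\sum_i\mu_iz_i^{-s}$. So (8) yields

$$\Sigma(\theta w)\le(\kappa+\epsilon+o(1))\,(2n_{\rm eff})^{-r}+C_\epsilon\zeta.\tag{10}$$

**Choosing the constants.** Since $r<1/2$, we can choose $A$ so that the multiples of $\zeta$ above total at most $\epsilon n^{-r}$ for large $n$. Next choose $\eta$ and $J_0$, and then $T$, so that the multiples of $\alpha$ total at most $\epsilon n^{-r}$. All the estimates are uniform over the class. Letting $n\to\infty$ and then $\epsilon\to0$, (9) and (10) prove the theorem for bounded $\rho$.

Finally, suppose that $\rho\to\infty$. Keep only $\rho_0n$ majority samples and use the first inequality in (9). This gives

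$$\limsup\,(2n)^r\,\mathcal R_{\sf GS}\le\kappa\Big(\frac{1-\tau}2\Big)^{1-r}+O(\rho_0^{-r}).$$

Let $\rho_0\to\infty$. Since $(n/n_{\rm eff})^r\to((1-\tau)/2)^{1-r}$, all three parts follow in this case too. ∎

## References

[AT07] R. Adler and J. Taylor. *Random Fields and Geometry.* Springer, 2007.

[BK25] P. Bizeul and B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355, 2025.

[CHH22] N. Chatterji, S. Haque and T. Hashimoto. Undersampling is a minimax optimal robustness intervention in nonparametric classification. arXiv:2205.13094, 2022.

[DL92] D. Donoho and M. Low. Renormalization exponents and optimal pointwise rates of convergence. *Annals of Statistics*, 1992.

[HK05] P. Hall and K.-H. Kang. Bandwidth choice for nonparametric classification. *Annals of Statistics*, 2005.

[IAPL22] B. Idrissi, M. Arjovsky, M. Pezeshki and D. Lopez-Paz. Simple data balancing achieves competitive worst-group-accuracy. *CLeaR*, 2022.

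[KM21] S. Kpotufe and G. Martinet. Marginal singularity and the benefits of labels in covariate-shift. *Annals of Statistics*, 2021.

[Kor93] A. Korostelev. An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory of Probability and Its Applications*, 1993.

[LeC86] L. Le Cam. *Asymptotic Methods in Statistical Decision Theory.* Springer, 1986.

[Man07] C. Manski. Minimax-regret treatment choice with missing outcome data. *Journal of Econometrics*, 2007.

[McD17] D. McDonald. Minimax density estimation for growing dimension. *AISTATS*, 2017.

[MSB22] S. Maity, Y. Sun and M. Banerjee. Minimax optimal approaches to the label shift problem in non-parametric settings. *JMLR*, 2022.

[Pin80] M. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission*, 1980.

[PMW22] R. Pathak, C. Ma and M. Wainwright. A new similarity measure for covariate shift with applications to nonparametric regression. *ICML*, 2022.

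[Sam12] R. Samworth. Optimal weighted nearest neighbour classifiers. *Annals of Statistics*, 2012.

[Sto12] J. Stoye. Minimax regret treatment choice with covariates or with limited validity of experiments. *Journal of Econometrics*, 2012.

[XK26] E. Xia and J. Klusowski. Classification imbalance as transfer learning. arXiv:2601.10630, 2026.
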